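# A short proof of the vertex formula for relaxed causal assumptions in Bell's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical model can imitate nonlocal correlations if it gives up some locality or some measurement independence. Chaves, Kueng, Brask and Gross showed that the least amount required is the value of a linear program, and that it equals a maximum over the vertices of a fixed dual region. Here we give a short, self-contained proof. One program covers both relaxations. For generic data, an optimal dual vertex can be read off from any minimizer, and normalization of probabilities extends the result to all data. The proof uses only linear algebra and compactness, and assumes neither a duality theorem nor the structure theory of polyhedra.

---

Bell inequalities [1] rest on two causal hypotheses: the settings are independent of the source, and neither observer influences the other's outcome. A classical account of a violation must abandon at least one of them. The departure can be modest. Projective measurements on a singlet can be simulated with one bit of communication [2], or with weak correlations between source and settings [3, 4].

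Chaves, Kueng, Brask and Gross [5] treated both possibilities together, using a measure $\mathcal C$ of direct causal influence and a measure $\mathcal M$ of measurement dependence. Their main theorem expresses the minimum of either measure as a linear program (LP), solved for all data at once by a finite list of dual vertices. Formulas of this type go back to Balke and Pearl [6], and have since been used in Bell experiments [7, 8] and in causal inference [9]. The derivations known to us rely on two general results: strong duality, and attainment of the dual optimum at a vertex.

In this paper we prove the theorem without assuming either result. The argument has three parts. (i) Both measures fit a single LP. (ii) For a generic right-hand side, the columns used by a minimizer span the whole column space, so their costs determine a linear functional. Optimality forces this functional to be a dual vertex. (iii) There are finitely many vertices and probabilities are bounded, so one can pass to the limit. Moving to generic data is an idea of Charnes [10], and the closest earlier arguments are those of Forsgren and Wright [11, 12]. We compare the proofs after stating the theorem.

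*Causal models and measures of relaxation—* Alice and Bob have inputs $x,y$ and outcomes $a,b$, taken from arbitrary finite sets, and share a hidden variable $\Lambda$. As in [5], local noise is included in $\Lambda$, so outcomes are deterministic functions of their parents. The range of $\Lambda$ is unrestricted, and sums over $\lambda$ may be read as integrals.

When locality is relaxed, $\Lambda$ is independent of the inputs and

$$a=f_A(x,\lambda),\qquad b=f_B(m,y,\lambda).$$

Here $m$ is Alice's outcome $a$, her input $x$, or a message $f_M(x,a,\lambda)$ from a fixed finite alphabet. Forcing the value of $m$ gives $p(b|do(m),y,\lambda)=\delta_{b,f_B(m,y,\lambda)}$. The direct causal influence is

$$\mathcal C=\max_{b,y,m,m'}\sum_\lambda p(\lambda)\,\bigl|p(b|do(m),y,\lambda)-p(b|do(m'),y,\lambda)\bigr|. \tag{1}$$

When measurement independence is relaxed, $a=f_A(x,\lambda)$ and $b=f_B(y,\lambda)$, but a common ancestor may correlate $\Lambda$ with the inputs. The input distribution $p(x,y)$ is known and fixed, and input pairs of probability zero are discarded. The measurement dependence is

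$$\mathcal M=\sum_{x,y,\lambda}\bigl|p(x,y,\lambda)-p(x,y)p(\lambda)\bigr|. \tag{2}$$

*The linear program and its solution—* Collect the observed probabilities $p(a,b|x,y)$ in a vector $\mathbf p$. A model is required to reproduce $V\mathbf p$ for a given matrix $V$. This may be the full distribution, the value of a Bell expression, or any other linear data. We take the row space of $V$ to contain the normalization sums $\sum_{a,b}p(a,b|x,y)$. Appending these rows imposes no new condition on a model.

In both settings it suffices to consider models described by a finite vector $\mathbf q\ge0$ of probabilities of deterministic strategies. Such a model has distribution $T\mathbf q$, and its measure has the form

$$F(\mathbf q)=\max_J\sum_{r\in J}|(N\mathbf q)_r|, \tag{3}$$

where $J$ runs over the blocks of a partition of the rows of $N$. For $\mathcal C$ each row is its own block, and for $\mathcal M$ there is a single block. The matrices $T$ and $N$ are given in the Appendix and do not depend on $\mathbf p$. The primal program is

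$$
\begin{aligned}
\underset{\mathbf q,\mathbf s,\mathbf s',t\ \ge\ 0}{\text{minimize}}\quad & t\\
\text{subject to}\quad & VT\mathbf q=V\mathbf p,\\
& \mathbf s-\mathbf s'-N\mathbf q=0,\\
& t-\sum_{r\in J}(s_r+s'_r)=0\quad\text{for all }J.
\end{aligned} \tag{4}
$$

Its numbers of variables and constraints are linear in the dimensions of $VT$ and $N$, as in [5]. Its dual maximizes $\langle\mathbf v,V\mathbf p\rangle$ over the region of triples $(\mathbf v,\boldsymbol\eta,\mathbf u)$ with

$$(VT)^{\mathsf T}\mathbf v\le N^{\mathsf T}\boldsymbol\eta,\qquad |\eta_r|\le u_J\ \ (r\in J),\qquad \sum_Ju_J\le1. \tag{5}$$

These are the dual constraints of [5, Theorem 6], with the multiplier for normalization included in $\mathbf v$. We take $\mathbf v$ in the range of $VT$, which amounts to removing redundant equations from (4). An orthogonal component would affect neither (5) nor, for reproducible data, the objective.

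**Theorem 1** ([5, Theorem 1]). *Minimizing $\mathcal C$ or $\mathcal M$ over all hidden variable models that reproduce $V\mathbf p$ is equivalent to the linear program (4). Whenever such a model exists, the minimum is attained and equals*

$$\max_{1\le i\le K}\langle\mathbf v_i,V\mathbf p\rangle, \tag{6}$$

*where $(\mathbf v_i,\boldsymbol\eta_i,\mathbf u_i)$, $i=1,\dots,K$, are the vertices of the dual feasible region (5). These vertices do not depend on $\mathbf p$.*

The components $\boldsymbol\eta_i$ and $\mathbf u_i$ are absent from (6) because they multiply the zero right-hand sides in (4). If no model reproduces the data, (4) is infeasible.

*What is simpler?—* The proof in [5] quotes strong duality. It converts two norm minimizations to standard form through explicit block matrices and dualizes each (Theorems 6 and 7 there), then removes a constraint by a limit (Corollary 8). Finally, it splits the unbounded dual region into a cone and a polytope and applies the Weyl–Minkowski theorem (Proposition 9). One can shorten that text by citing more of LP theory, as is done for related programs in [8, 9], but the argument still rests on duality and vertex attainment.

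Here one program replaces the two conversions, and one exchange computation gives duality and vertex attainment together. We never have to show separately that the dual is feasible, examine its unbounded directions, or move a dual optimum to a vertex.

The ingredients are classical. The exchange computation is Dantzig's reduced-cost test [13], and splitting a vector as $\mathbf s-\mathbf s'$ is a standard device. Forsgren [11] and Forsgren and Wright [12] already used Charnes's perturbation to derive LP optimality conditions without Farkas' lemma. The proof in [12], which covers general LPs, constructs an optimal primal vertex by an iterative procedure and then proves nondegeneracy under a perturbation $(\epsilon,\epsilon^2,\dots)$. We need neither step. Normalization supplies a minimizer, and any minimizer will do, because the columns it uses only have to span and need not be independent. The statement of Proposition 2 below is itself a standard fact of linear programming (see also [14]). Our contribution is the shorter complete route to Theorem 1.

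*Conclusion—* The vertex formula for causal relaxations follows from one exchange of weights and one limit. The argument depends only on the form (3) and on normalization. It therefore applies to any number of parties, and to any other measure of that form.

## Appendix

We first prove a vertex formula for linear programs with a boundedness property. We then bring the two measures into the form (3) and deduce Theorem 1. No result from the references is used.

## A vertex formula for LPs

Let $\Phi$ be a real matrix with columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_n$ and range $E$, and let $\mathbf c\in\mathbb R^n$ be nonnegative. The program

$$\text{minimize }\langle\mathbf c,\boldsymbol\xi\rangle\quad\text{subject to}\quad\Phi\boldsymbol\xi=\mathbf d,\quad\boldsymbol\xi\ge0 \tag{7}$$

has the dual feasible region

$$\mathcal D=\{\boldsymbol\zeta\in E:\ \langle\boldsymbol\zeta,\boldsymbol\phi_j\rangle\le c_j\text{ for all }j\}.$$

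As usual, $\boldsymbol\zeta\in\mathcal D$ is a *vertex* if the columns for which equality holds span $E$. These equalities determine $\boldsymbol\zeta$, so there are finitely many vertices. We call $\mathbf d$ *feasible* if $\mathbf d=\Phi\boldsymbol\xi$ for some $\boldsymbol\xi\ge0$.

**Proposition 2.** *Suppose that*

> **(B)** *every set of vectors $\boldsymbol\xi\ge0$ on which $\Phi\boldsymbol\xi$ and $\langle\mathbf c,\boldsymbol\xi\rangle$ are bounded is itself bounded.*

*Then, for every feasible $\mathbf d$, the minimum in (7) is attained and equals the maximum of $\langle\boldsymbol\zeta,\mathbf d\rangle$ over the vertices $\boldsymbol\zeta$ of $\mathcal D$.*

*Proof.* If $\boldsymbol\xi$ satisfies the constraints of (7) and $\boldsymbol\zeta\in\mathcal D$, then

$$\langle\mathbf c,\boldsymbol\xi\rangle-\langle\boldsymbol\zeta,\mathbf d\rangle=\sum_k\xi_k\bigl(c_k-\langle\boldsymbol\zeta,\boldsymbol\phi_k\rangle\bigr)\ge0. \tag{8}$$

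It therefore suffices to find such a $\boldsymbol\xi$ and a vertex $\boldsymbol\zeta$ for which (8) vanishes.

Suppose first that $\mathbf d$ is *generic*, meaning that it lies in no proper subspace of $E$ spanned by columns of $\Phi$. By (B), the sublevel sets of (7) are compact, so there is a minimizer $\boldsymbol\xi$. Since $\mathbf d=\sum_j\xi_j\boldsymbol\phi_j$ is generic, the columns with $\xi_j>0$ span $E$. Choose a basis $\{\boldsymbol\phi_j\}_{j\in I}$ among them, and define $\boldsymbol\zeta\in E$ by $\langle\boldsymbol\zeta,\boldsymbol\phi_j\rangle=c_j$ for $j\in I$.

For any $k$, write $\boldsymbol\phi_k=\sum_{j\in I}\alpha_j\boldsymbol\phi_j$. Add $\epsilon$ to $\xi_k$, and subtract $\epsilon\alpha_j$ from $\xi_j$ for each $j\in I$. This exchange preserves $\Phi\boldsymbol\xi$ and changes the cost by

$$\epsilon\Bigl(c_k-\sum_{j\in I}\alpha_jc_j\Bigr)=\epsilon\bigl(c_k-\langle\boldsymbol\zeta,\boldsymbol\phi_k\rangle\bigr).$$

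It preserves nonnegativity for small $\epsilon>0$, and for small $\epsilon$ of either sign if $\xi_k>0$. Minimality thus gives $\langle\boldsymbol\zeta,\boldsymbol\phi_k\rangle\le c_k$, with equality whenever $\xi_k>0$. Hence $\boldsymbol\zeta$ is a vertex and (8) vanishes.

Now let $\mathbf d$ be any feasible vector. The image under $\Phi$ of the strictly positive vectors is open in $E$ and dense among feasible vectors. It remains dense after removing finitely many proper subspaces, so there are generic feasible $\mathbf d_\ell\to\mathbf d$. Apply the generic case to each, and pass to a subsequence along which the vertex $\boldsymbol\zeta$ is the same. The corresponding minimizers satisfy

$$\boldsymbol\xi_\ell\ge0,\qquad\Phi\boldsymbol\xi_\ell=\mathbf d_\ell,\qquad\langle\mathbf c,\boldsymbol\xi_\ell\rangle=\langle\boldsymbol\zeta,\mathbf d_\ell\rangle.$$

By (B) they have a limit point $\boldsymbol\xi$, which satisfies the same three relations with $\mathbf d$ in place of $\mathbf d_\ell$. So (8) vanishes again. ∎

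## Models with relaxed locality

Each value of $\Lambda$ determines a *strategy*, namely the response functions $f_A(\cdot,\lambda)$, $f_B(\cdot,\cdot,\lambda)$ and, if present, $f_M(\cdot,\cdot,\lambda)$. There are finitely many strategies. Following the familiar reduction [6, 15], merge all values of $\Lambda$ with the same strategy. This changes neither the observed distribution nor (1), since both are computed from averages of functions of the strategy.

We may thus let $\lambda$ range over all strategies, with arbitrary probabilities $q_\lambda=p(\lambda)$. Set $T_{abxy,\lambda}=1$ if strategy $\lambda$ answers $(x,y)$ with $(a,b)$, and $T_{abxy,\lambda}=0$ otherwise. Put

$$N_{bymm',\lambda}=\bigl|\delta_{b,f_B(m,y,\lambda)}-\delta_{b,f_B(m',y,\lambda)}\bigr|.$$

The model has distribution $T\mathbf q$, and $\mathcal C$ is (3) with one row per block. For every vector $\mathbf q$ and all $x,y$,

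$$\sum_{a,b}(T\mathbf q)_{abxy}=\sum_\lambda q_\lambda. \tag{9}$$

## Models with measurement dependence

Merge values of $\Lambda$ with the same strategy as before. This preserves the observed distribution and, by the triangle inequality, cannot increase (2) (compare [16]). So we may again let $\lambda$ range over strategies.

Put $q_{xy\lambda}=p(\lambda|x,y)$. Every family of conditional distributions occurs in some model, since the common ancestor can carry the whole triple $(x,y,\lambda)$. Define

$$
\begin{aligned}
(T\mathbf q)_{abxy}&=\sum_\lambda\delta_{a,f_A(x,\lambda)}\,\delta_{b,f_B(y,\lambda)}\,q_{xy\lambda},\\
(N\mathbf q)_{xy\lambda}&=p(x,y)\Bigl(q_{xy\lambda}-\sum_{x',y'}p(x',y')\,q_{x'y'\lambda}\Bigr).
\end{aligned}
$$

The model has distribution $T\mathbf q$, and $\mathcal M$ is (3) with a single block. For every vector $\mathbf q$ and all $x,y$,

$$\sum_{a,b}(T\mathbf q)_{abxy}=\sum_\lambda q_{xy\lambda}. \tag{10}$$

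Hall's measure [3], also treated in [5], is covered in the same way. Take the entries of $N\mathbf q$ to be $q_{xy\lambda}-q_{x'y'\lambda}$, with one block for each $(x,y,x',y')$.

## Proof of Theorem 1

The row space of $V$ contains the normalization sums, so the sums (9) or (10) are linear functions of $VT\mathbf q$. In particular, $VT\mathbf q=V\mathbf p$ forces them to equal $1$. The nonnegative solutions of this equation are therefore exactly the strategy models that reproduce $V\mathbf p$.

Fix such a $\mathbf q$. Subject to $s_r,s'_r\ge0$ and $s_r-s'_r=(N\mathbf q)_r$, the sum $s_r+s'_r$ takes exactly the values at least $|(N\mathbf q)_r|$. Hence the remaining constraints of (4) can be met if and only if $t\ge F(\mathbf q)$. This proves the equivalence with (4).

Program (4) is (7) with $\boldsymbol\xi=(\mathbf q,\mathbf s,\mathbf s',t)$, cost $t$, and $\mathbf d=(V\mathbf p,0,0)$, where $\Phi\boldsymbol\xi$ lists the left-hand sides of the constraints. For $r\in J$, the columns of $s_r$ and $s'_r$ are $(0,\pm\mathbf e_r,-\mathbf e_J)$, with $\mathbf e$ denoting standard basis vectors. They span all triples with first component zero, so $E$ consists of the triples $(\mathbf v,\boldsymbol\eta,\mathbf u)$ with $\mathbf v$ in the range of $VT$. The columns of $\mathbf q$, of $(\mathbf s,\mathbf s')$ and of $t$ give the three conditions in (5), in that order. Thus $\mathcal D$ is the region (5), which does not involve $\mathbf p$.

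Finally, (B) holds. On nonnegative vectors, a bound on $VT\mathbf q$ bounds $\mathbf q$ by (9) or (10). The variable $t$ is the cost, and bounds on $t$ and on each $t-\sum_{r\in J}(s_r+s'_r)$ bound $\mathbf s$ and $\mathbf s'$. Proposition 2 now gives (6), because $\langle(\mathbf v,\boldsymbol\eta,\mathbf u),\mathbf d\rangle=\langle\mathbf v,V\mathbf p\rangle$. ∎
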